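# How Much Can Pairwise Independence Raise a Submodular Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Austrin's hardness results for submodular maximization rest on nonnegative submodular functions that are larger on average under a pairwise independent distribution than under independent bits. We determine how large this ratio can be when the bits have prescribed, possibly unequal, biases. For $t$-wise independent bits ($t\ge2$) whose variances sum to at most $v$, the worst ratio is $\Theta(1+v/t)$. In particular, no fixed amount of independence gives a constant bound. For $k$ pairwise independent bits, the worst ratio lies between $\Omega(k^{1/3}/\log^{4/3}k)$ and $O(\sqrt k)$. The examples are non-monotone and asymmetric and have biases on both sides of $1/2$, and each of these features is necessary. They do not give new inapproximability factors.

## 1 Introduction

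Let $f:\{0,1\}^k\to\mathbb R^+$ be submodular, and let $\mu$ be a distribution on $\{0,1\}^k$ with biases $p_i=\Pr_\mu[x_i=1]\in(0,1)$. We compare

$$c_\mu(f)=\mathbb E_{x\sim\mu}f(x)$$

with $s_p(f)$, the expectation of $f$ on independent bits with the same biases.

Building on work with Mossel [5], Austrin [3] turned this comparison into a source of hardness results. If $\mu$ is pairwise independent with equal biases, then sums of copies of $f$ are Unique Games-hard to approximate beyond $s/c_\mu(f)$. Here $s$ is the largest expectation of $f$ on independent, identically distributed bits. To find a suitable $f$, he takes a Hadamard code and computes a submodular upper bound on its indicator function that minimizes $s_{1/2}(f)$. His best function has $c_\mu(f)/s_{1/2}(f)\approx1.45$ and gives hardness $0.695$.

The approximability of general succinctly represented functions has since been settled at $1/2$, assuming $\mathrm{NP}\ne\mathrm{RP}$ [8, 12]. This leaves the extremal question behind Austrin's method: how much can a submodular function gain from dependencies that no pair of bits reveals?

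Without any independence assumption, the supremum of $c_\mu(f)/s_p(f)$ is known as the *correlation gap*. For monotone functions it is $e/(e-1)$ [1, 9]. For general nonnegative functions, Chekuri and Livanos [10] bound it by $\frac{e}{e-1}\cdot\frac1{1-\max_ip_i}$. Some dependence on the biases is needed, as Rubinstein and Singla [16] observed. For $f(x)=x_1(1-x_2)$ and $p=(q,1-q)$, one has $s_p(f)=q^2$, whereas $c_\mu(f)$ can equal $q$.

That example relies entirely on the correlation of one pair of bits. One might therefore expect pairwise independence to restore a constant bound. We show that it does not, and we find the bound that it does give.

Two recent lines of work study related ratios. For monotone functions, Ramachandra and Natarajan [14, 15] compare arbitrary distributions with the best pairwise independent one. Chekuri, Ueltzen and Vondrák [11] exhibit pairwise independent distributions on which a submodular function is very *small*. Austrin's method needs the opposite effect, and I know of no earlier superconstant separation in that direction.

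### 1.1 Our Results

Write $v(p)=\sum_ip_i(1-p_i)$ for the total variance. All constants, including those hidden in asymptotic notation, are absolute. The main result is the following construction.

**Theorem 1.1.** There is a constant $c>0$ such that the following hold for every integer $t\ge2$.

(a) For every $v>0$ there are $k\ge t$, a $t$-wise independent distribution $\mu$ on $\{0,1\}^k$ with $v(p)\le v$, and a submodular $f\ge0$ such that
$$c_\mu(f)\ge c\,(1+v/t)\,s_p(f)>0.$$

(b) For every $k\ge t$ there are a $t$-wise independent distribution $\mu$ on $\{0,1\}^k$ and a submodular $f\ge0$ such that
$$c_\mu(f)\ge c\,\frac{(k/t^2)^{1/3}}{(\log k)^{4/3}}\,s_p(f)>0.$$

Part (a) is optimal for all $v$ and $t$ simultaneously.

**Theorem 1.2.** Let $2\le t\le k$. For every $t$-wise independent $\mu$ on $\{0,1\}^k$ and every submodular $f\ge0$,
$$c_\mu(f)\le O\!\left(1+\min\left\{\frac{v(p)}t,\sqrt{\frac kt}\right\}\right)s_p(f).$$

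Thus, among bias vectors of total variance at most $v$, independence of order $\Omega(v)$ is necessary and sufficient for a constant bound.

In [3] the constants for symmetric and general functions differ only slightly. With unequal biases the difference is unbounded: for symmetric functions the ratio is at most a constant, with no independence assumption at all (Proposition 3.4).

These theorems concern the ratio at *fixed* biases. A solver of the corresponding constraint satisfaction problem may choose other biases, so they do not improve the factors $0.695$ and $0.739$ of [3]. They also leave open whether balanced pairwise independent distributions can yield hardness $1/2+\epsilon$.

### 1.2 Our Approach

Split the variables into a set $A$ of bits that are usually $0$ and a set $B$ of bits that are usually $1$. An input is then described by the sets $S\subseteq A$ and $T\subseteq B$ of unusual bits. In these coordinates, submodularity requires diminishing returns within $S$ and within $T$, but increasing returns between them.

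We replace the Hadamard code by a random sparse code, whose words have about $r$ unusual bits on each side. Suppose that $(S,T)$ meets a codeword in $a$ elements of $A$ and $b$ elements of $B$. We would like to pay about $ab$ when both counts are large, and nothing when both are below a threshold $d$. The obvious payment $(a-d)_+(b-d)_+$ is convex in $a$ and so is not allowed. We use instead

$$\psi(a,b)=(a-d)(b-d)-(d-a)_+(d-b)_+. \tag{1}$$

This function vanishes when both counts are small and is concave in each argument. Its drawback is that it can be negative when exactly one count is large.

On small inputs, expansion of the code lets a small linear term pay for all the negative contributions. On large inputs we truncate. The use of expansion and truncation follows the matroid construction of Balcan and Harvey [6], which plants low values. Our function is non-monotone, so we truncate by two linear functions, one for each side, rather than by a constant.

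For the upper bound, we thin out the unusual bits in $B$ until only a small multiple of $t$ remain. Conditioning on the thinned set then has a bounded effect on the biases in $A$, and the ordinary correlation gap applies.

### 1.3 Organization

Section 2 collects notation and standard facts. Section 3 proves Theorem 1.2. Section 4 gives the construction, and Section 5 chooses its parameters to prove Theorem 1.1.

## 2 Notation and Background

We identify strings with sets and write $z_+=\max(z,0)$. A distribution is *$t$-wise independent* if any $t$ of its coordinates are mutually independent. A set function is *symmetric* if it is invariant under complementation.

### 2.1 Submodularity

Given a partition $[k]=A\cup B$, we associate with $f$ the function

$$h(S,T)=f\big(S\cup(B\setminus T)\big),\qquad S\subseteq A,\quad T\subseteq B. \tag{2}$$

Then $f$ is submodular exactly when, for all $(S_1,T_1)$ and $(S_2,T_2)$,

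$$h(S_1,T_1)+h(S_2,T_2)\ge h(S_1\cup S_2,T_1\cap T_2)+h(S_1\cap S_2,T_1\cup T_2). \tag{3}$$

Equivalently, the mixed second difference of $h$ in two distinct elements is nonpositive if they lie on the same side, and nonnegative otherwise. In particular, $h$ is submodular in each argument.

Let $g\ge0$ be submodular. Then $g$ is subadditive, and it satisfies the following sampling inequalities. In both, $W$ is a fixed set and $Z$ is a random set with arbitrary correlations.

$$\text{If }\Pr[i\in Z]\le q\text{ for all }i,\text{ then }\ \mathbb E\,g(W\cup Z)\ge(1-q)\,g(W). \tag{4}$$

$$\text{If }Z\subseteq W\text{ and }\Pr[i\in Z]\ge q\text{ for all }i\in W,\text{ then }\ \mathbb E\,g(Z)\ge q\,g(W). \tag{5}$$

Inequality (4) is [7, Lemma 2.2], which builds on [13]. Applying it to $Z\mapsto g(W\setminus Z)$ gives (5).

### 2.2 Probability

We need a version of the correlation gap bound that allows restriction to an event. The proof is the Poisson clock argument of [9, 10].

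**Lemma 2.1.** Let $g\ge0$ be submodular, and let $R$ contain each element $i$ independently with probability $q_i\le1/2$. Suppose that a random set $X$, an event $\mathcal E$ and a number $\pi>0$ satisfy
$$\Pr[\mathcal E]\le\pi,\qquad \Pr[\mathcal E\text{ and }i\in X]\le\pi q_i\quad\text{for all }i.$$
Then $\mathbb E[g(X)\mathbf 1_{\mathcal E}]\le16\pi\,\mathbb E\,g(R)$.

*Proof.* Define a random set $Z$ by giving each set $W$ mass $\Pr[\mathcal E,\,X=W]/\pi$ and adding the remaining mass to $\emptyset$. Then $\mathbb E[g(X)\mathbf 1_{\mathcal E}]\le\pi\,\mathbb E g(Z)$, and the marginals of $Z$ are at most $q_i$. Add elements independently, each with probability at most $1/2$, to obtain a set $Z'$ with marginals exactly $q_i$. By (4), $\mathbb E g(Z)\le2\,\mathbb E g(Z')$.

For $\theta\in[0,1]$, let $R_\theta$ contain each $i$ independently with probability $1-e^{-\theta q_i}\le q_i$, independently of $Z'$. Put $\varphi(\theta)=\mathbb E g(R_\theta)$. By submodularity and (4),

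$$\varphi'(\theta)=\sum_iq_i\,\mathbb E\big[g(R_\theta\cup\{i\})-g(R_\theta)\big]\ge\mathbb E g(R_\theta\cup Z')-\varphi(\theta)\ge\tfrac12\mathbb E g(Z')-\varphi(\theta).$$

We can obtain $R$ from $R_\theta$ by adding elements independently with probabilities at most $1/2$. So (4) also gives $\varphi(\theta)\le2\,\mathbb E g(R)$. Integrating,
$$\tfrac12\mathbb E g(Z')\le\varphi(1)+\int_0^1\varphi(\theta)\,d\theta\le4\,\mathbb E g(R).\qquad\square$$

In particular, $c_\mu(f)\le16\,s_p(f)$ if all biases are at most $1/2$. By complementation, the same holds if all are at least $1/2$.

## 3 Upper Bounds from Limited Independence

Let $A=\{i:p_i\le1/2\}$ and $B=[k]\setminus A$. Put $q_i=\min(p_i,1-p_i)$ and define $h$ by (2). A sample from $\mu$ corresponds to a pair $(X,Y)$ in which element $i$ appears with probability $q_i$.

Let $(R_A,R_B)$ be a fully independent pair with the same marginals, independent of $(X,Y)$. Write

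$$g(T)=\mathbb E\,h(R_A,T),\qquad V=\mathbb E\,g(R_B)=s_p(f),\qquad\rho=\sum_{j\in B}q_j\le2v(p).$$

The function $g$ is nonnegative and submodular. By Lemma 2.1 we may assume $\rho>0$.

### 3.1 Asymmetric Functions

**Lemma 3.1.** If $\mu$ is pairwise independent, then $\mathbb E\,h(X,Y)\le256(1+\rho)V$.

*Proof.* Subadditivity gives $h(X,Y)\le h(X,\emptyset)+\sum_{j\in Y}h(X,\{j\})$. By pairwise independence, Lemma 2.1 applies to $X$ and the event $j\in Y$, with $\pi=q_j$. Hence
$$\mathbb E\,h(X,Y)\le16\Big(g(\emptyset)+\sum_{j\in B}q_j\,g(\{j\})\Big).$$
Now apply Lemma 2.1 to $g$ and the random set that equals $\{j\}$ with probability $q_j/(1+\rho)$ and is otherwise empty. This bounds the expression in parentheses by $16(1+\rho)V$. $\square$

**Lemma 3.2.** If $\mu$ is $t$-wise independent with $t\ge2$, then $\mathbb E\,h(X,Y)\le O(1+\rho/t)V$.

*Proof.* By Lemma 3.1 we may assume $t\ge129$. Let $\kappa\ge64$ be the largest even integer with $2\kappa+1\le t$. For integers $z\ge0$ put
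$$\lambda_z=2^{-z}\min\{1,\kappa/(16\rho)\}.$$

The event $\mathcal E_0=\{\lambda_0|Y|\le\kappa/2\}$ and the events $\mathcal E_z=\{\kappa/4<\lambda_z|Y|\le\kappa/2\}$ for $z\ge1$ partition the probability space. Let $\mathcal W_0$ be the family of subsets of $B$ of size at most $\kappa$. For $z\ge1$, let $\mathcal W_z$ be the family of subsets with size in $(\kappa/16,\kappa]$.

Fix $z$ and write $\lambda=\lambda_z$. Let $U$ retain each element of $Y$ independently with probability $\lambda$. Let $U^*$ contain each $j\in B$ independently with probability $\lambda q_j$.

*Step 1: thinning.* Fix $(X,Y)$ in $\mathcal E_z$ with $Y\ne\emptyset$. By Markov's inequality,
$$\mathbb E\big[|U|\,\mathbf 1_{|U|\le\kappa}\big]=\lambda|Y|\cdot\Pr[\mathrm{Bin}(|Y|-1,\lambda)<\kappa]\ge\lambda|Y|/2.$$
For $z\ge1$, sizes at most $\kappa/16$ contribute at most $\kappa/16\le\lambda|Y|/4$ to this expectation. Given its size, $U$ is a uniformly random subset of $Y$. So (5) yields

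$$\mathbb E_U\big[h(X,U)\mathbf 1_{U\in\mathcal W_z}\big]\ge\frac\lambda4\,h(X,Y)\qquad\text{on }\mathcal E_z. \tag{6}$$

If $Y=\emptyset$, then $z=0$ and (6) is immediate.

*Step 2: comparison with independent bits.* We claim that for $|W|\le\kappa$ and $i\in A$,

$$\Pr[U=W]\le2\Pr[U^*=W],\qquad\Pr[U=W,\ i\in X]\le2q_i\Pr[U^*=W]. \tag{7}$$

Condition on $W\subseteq U$, and for the second inequality also on $i\in X$. This involves at most $\kappa+1$ coordinates. The events $j\in U$, for $j\in B\setminus W$, therefore remain $\kappa$-wise independent with probabilities $\lambda q_j$.

Let $\sigma_u$ be the $u$-th elementary symmetric polynomial in these probabilities, and let $P=\prod_{j\in B\setminus W}(1-\lambda q_j)$. Since $\kappa$ is even, the Bonferroni inequalities bound the conditional probability that none of these events occurs by
$$\sum_{u=0}^\kappa(-1)^u\sigma_u\le P+\sigma_{\kappa+1}.$$
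As $\lambda\rho\le\kappa/16$, we have
$$\sigma_{\kappa+1}\le\frac{(\lambda\rho)^{\kappa+1}}{(\kappa+1)!}\le(e/16)^{\kappa+1}\le e^{-\kappa},\qquad P\ge e^{-2\lambda\rho}\ge e^{-\kappa/8}.$$
The conditional probability is thus at most $2P$, which proves (7).

Apply Lemma 2.1 to $h(\cdot,W)$ and the event $U=W$, and sum over $W\in\mathcal W_z$:

$$\mathbb E\big[h(X,U)\mathbf 1_{U\in\mathcal W_z}\big]\le32\,\mathbb E\big[g(U^*)\mathbf 1_{U^*\in\mathcal W_z}\big]. \tag{8}$$

*Step 3: summing over $z$.* Let $w=\kappa/32\ge2$ and $\pi_z=8\cdot4^{-z}$. Then
$$\Pr[|U^*|\ge w]\le\frac{(\lambda\rho)^2}{w(w-1)}\le\pi_z.$$
For $z\ge1$, a member of $\mathcal W_z$ still has at least $w$ elements after one is deleted. It follows that
$$\Pr[U^*\in\mathcal W_z]\le\pi_z,\qquad\Pr[U^*\in\mathcal W_z,\ j\in U^*]\le\pi_zq_j.$$
Both inequalities are trivial for $z=0$. By Lemma 2.1, the expectation on the right of (8) is at most $16\pi_zV$. Together with (6), this gives
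$$\mathbb E\,h(X,Y)\le\sum_{z\ge0}\frac4{\lambda_z}\cdot32\cdot16\,\pi_zV=O(V/\lambda_0)=O(1+\rho/t)V.\qquad\square$$

**Lemma 3.3.** If $\mu$ is $t$-wise independent with $2\le t\le k$, then $\mathbb E\,h(X,Y)\le O(\sqrt{k/t})\,V$.

*Proof.* Let $\theta=\sqrt{t/k}$, $B_0=\{j\in B:q_j<\theta\}$ and $B_1=B\setminus B_0$. By subadditivity,
$$h(X,Y)\le h(X,Y\cap B_0)+h(X,Y\cap B_1).$$

For the first term, apply Lemma 3.2 to the variables in $A\cup B_0$. Its expectation is at most $O(1+k\theta/t)\,\mathbb E g(R_B\cap B_0)$. By (4), $\mathbb E g(R_B\cap B_0)\le2V$.

For the second term, fix $(X,Y)$. By (4) and then (5),
$$\mathbb E_{R_B}h(X,R_B)\ge\tfrac12\,\mathbb E_{R_B}h(X,R_B\cap Y\cap B_1)\ge\tfrac\theta2\,h(X,Y\cap B_1).$$
By Lemma 2.1, the left side has expectation at most $16V$. So the second term contributes at most $32V/\theta$. $\square$

Lemmas 3.2 and 3.3 prove Theorem 1.2.

### 3.2 Symmetric Functions

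**Proposition 3.4.** If $f\ge0$ is symmetric and submodular, then $c_\mu(f)\le68\,s_p(f)$ for every distribution $\mu$.

*Proof.* We have $f(S\cup(B\setminus T))\le f(S)+f(B\setminus T)$. Since $S=(S\cup B)\cap A$, we also have $f(S)\le f(S\cup B)+f(A)$. By symmetry $f(A)=f(B)$. Thus
$$h(S,T)\le h(S,\emptyset)+h(\emptyset,T)+h(\emptyset,\emptyset).$$
By Lemma 2.1 and (4), at $(X,Y)$ these three terms have expectations at most $32V$, $32V$ and $4V$. $\square$

## 4 The Construction

Fix integers $t,L\ge2$ and put
$$d=6tL,\qquad\beta=4dL=24tL^2.$$
Let $r$ and $m$ be positive integers satisfying

$$r\ge2\beta,\qquad m^{1-1/L}\ge2r^3/\beta. \tag{9}$$

Take disjoint sets $A$ and $B$ of size $m$, and set
$$q=r/m,\qquad K=r^2/\beta,\qquad\eta=m^{-1/L},\qquad N=m^{6t}.$$
These choices give

$$rq\le2Kq\le\eta<1,\qquad\eta^d=1/N,\qquad d\le r/8,\qquad r\ge384,\qquad m\ge4r^2. \tag{10}$$

Let $\nu$ be the distribution on pairs $(S,T)$ that includes every element of $A\cup B$ independently with probability $q$.

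### 4.1 The Code

Given codewords $(X_\ell,Y_\ell)$ for $\ell\in[N]$ and an input $(S,T)$, write
$$a_\ell=|S\cap X_\ell|,\qquad b_\ell=|T\cap Y_\ell|,\qquad\Pi(S,T)=\sum_\ell(a_\ell-d)_+(b_\ell-d)_+.$$

**Lemma 4.1.** There is a list of $N$ codewords with the following properties.

1. If $|S|\le2K$, then $\sum_\ell(a_\ell-d)_+\le2L|S|$. If $|T|\le2K$, then $\sum_\ell(b_\ell-d)_+\le2L|T|$.
2. $\mathbb E_\nu\Pi\le1$.
3. At least half of the indices $\ell$ satisfy $|X_\ell|,|Y_\ell|\ge r/2$.
4. Let $\mu_0$ be the uniform distribution on the list. There is a distribution $\mu_1$ such that $\frac12(\mu_0+\mu_1)$ is $t$-wise independent with all marginals equal to $q$.

*Proof.* Sample the codewords independently from $\nu$.

*Property 1.* Fix a nonempty $S$ with $|S|\le2K$. The counts $a_\ell$ are independent binomial variables of mean at most $\eta$, so $\Pr[a_\ell=u]\le\eta^u/u!$. Hence
$$\mathbb E\,\eta^{-(a_\ell-d)_+}\le1+\sum_{u>d}\frac{\eta^d}{u!}\le1+\frac1N.$$
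By independence and Markov's inequality,
$$\Pr\Big[\sum_\ell(a_\ell-d)_+>2L|S|\Big]\le e\,\eta^{2L|S|}=e\,m^{-2|S|}.$$
A union bound over the sets on both sides shows that Property 1 fails with probability at most $2e/(m-1)$.

*Property 2.* Suppose that $(S,T)$ is also drawn from $\nu$. For each $\ell$, the counts $a_\ell$ and $b_\ell$ are then independent binomial variables of mean $rq\le\eta$. Moreover,
$$\mathbb E(a_\ell-d)_+\le\sum_{u>d}\frac{\eta^u}{(u-1)!}\le\eta^d=\frac1N.$$
So $\mathbb E_\nu\Pi$ has expectation at most $1/N$ over the choice of the code, and Property 2 fails with probability at most $1/N$.

*Property 3.* By Chebyshev's inequality, a given index violates the size condition with probability at most $8/r$. By Markov's inequality, Property 3 fails with probability at most $16/r$.

*Property 4.* We use a standard correction of low-degree Fourier coefficients; compare [2, 4]. For $U\subseteq A\cup B$ let
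$$\chi_U(x)=\prod_{i\in U}\frac{x_i-q}{\sqrt{q(1-q)}},\qquad\gamma_U=\mathbb E_{\mu_0}\chi_U,$$
where $x$ is the indicator vector of $S\cup T$.

There are at most $m^{2t}$ sets $U$ with $1\le|U|\le t$. For each of them, $\chi_U$ has mean $0$ and variance $1$ under $\nu$, and $\|\chi_U\|_\infty\le m^{t/2}$. In particular $\mathbb E|\gamma_U|\le N^{-1/2}=m^{-3t}$. Therefore, except with probability at most $m^{-t/2}\le1/m$,
$$\sum_{1\le|U|\le t}|\gamma_U|\,\|\chi_U\|_\infty\le1.$$
In that case
$$\mu_1=\Big(1-\sum_{1\le|U|\le t}\gamma_U\chi_U\Big)\nu$$
is a probability distribution. By orthonormality, $\mathbb E_{\mu_1}\chi_U=-\gamma_U$ for $1\le|U|\le t$. So $\frac12(\mu_0+\mu_1)$ agrees with $\nu$ on all moments of degree at most $t$.

By (10), the four failure probabilities sum to less than $1$. $\square$

Fix such a code from now on.

### 4.2 Small Inputs

With $\psi$ as in (1), define

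$$h_0(S,T)=\sum_{\ell=1}^N\psi(a_\ell,b_\ell)+\beta\big(|S|+|T|\big)+\frac\beta r|S||T|.$$

Note that $h_0(\emptyset,\emptyset)=0$.

**Lemma 4.2.** The function $h_0$ satisfies (3). Moreover, if $|S|,|T|\le2K$, then

$$\frac\beta2\big(|S|+|T|\big)\ \le\ h_0(S,T)-\Pi(S,T)-\frac\beta r|S||T|\ \le\ \beta\big(|S|+|T|\big). \tag{11}$$

*Proof.* For fixed $b$, the function $\psi(\cdot,b)$ is affine minus convex, and hence concave. The same holds for fixed $a$. On the integers, the mixed difference is
$$\psi(a+1,b+1)-\psi(a+1,b)-\psi(a,b+1)+\psi(a,b)=1-\mathbf 1_{a<d}\mathbf 1_{b<d}\ge0.$$
Each term of $h_0$ therefore satisfies the second-difference conditions stated after (3).

For (11), expand
$$\psi(a,b)=(a-d)_+(b-d)_+-(a-d)_+(d-b)_+-(d-a)_+(b-d)_+.$$
The two subtracted terms are nonnegative and total at most $d\big((a-d)_++(b-d)_+\big)$. By Property 1, their sum over all codewords is at most $2dL(|S|+|T|)=\frac\beta2(|S|+|T|)$. $\square$

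### 4.3 Truncation

The function $h_0$ may be negative on large inputs. To repair this, call $(S',T')$ a *witness* if $S'\subseteq A$, $T'\subseteq B$ and $|S'|,|T'|\le2K$. Its *cost* at $(S,T)$ is
$$h_0(S',T')+r|S\setminus S'|+r|T\setminus T'|.$$
We do not require $S'\subseteq S$ or $T'\subseteq T$. Define $h(S,T)$ to be the minimum of all witness costs and the two *caps*
$$\frac{r^2}2+r|T|,\qquad\frac{r^2}2+r|S|.$$

**Lemma 4.3.** The function $h$ is nonnegative and satisfies (3).

*Proof.* Nonnegativity follows from (11). We make two further observations.

First, adding an element to $S$ or to $T$ increases each expression in the minimum by an amount in $[0,r]$. The same is therefore true of $h$.

Second, the minimum is always attained by a cap or by a witness with $|S'|,|T'|\le K$. Indeed, if a witness has $|S'|>K$, then (11) gives
$$h_0(S',T')\ge\frac{\beta K}2+\frac{\beta K}r|T'|=\frac{r^2}2+r|T'|.$$
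Its cost is then at least $r^2/2+r|T|$. The case $|T'|>K$ is symmetric.

Now consider two inputs $(S_1,T_1)$ and $(S_2,T_2)$.

*Case 1: a cap attains the minimum at one of them.* By symmetry, assume $h(S_1,T_1)=r^2/2+r|T_1|$. Using the same cap, and then the first observation,
$$h(S_1\cup S_2,T_1\cap T_2)\le\frac{r^2}2+r|T_1\cap T_2|,$$
$$h(S_1\cap S_2,T_1\cup T_2)\le h(S_2,T_2)+r|T_1\setminus T_2|.$$
Adding these inequalities gives (3).

*Case 2: the minima are attained by witnesses $(S_1',T_1')$ and $(S_2',T_2')$ whose sets all have size at most $K$.* Then
$$(S_1'\cup S_2',\,T_1'\cap T_2')\qquad\text{and}\qquad(S_1'\cap S_2',\,T_1'\cup T_2')$$
are witnesses too. Use them at the two inputs on the right side of (3). By Lemma 4.2, the sum of the $h_0$ terms does not increase. Nor does the sum of the penalties, because
$$|(S_1\cup S_2)\setminus(S_1'\cup S_2')|+|(S_1\cap S_2)\setminus(S_1'\cap S_2')|\le|S_1\setminus S_1'|+|S_2\setminus S_2'|,$$
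and likewise for the subsets of $B$. This last inequality is the submodularity of $x(1-x')$, applied element by element. $\square$

### 4.4 Completeness and Soundness

**Proposition 4.4.** Under (9), there are a $t$-wise independent distribution $\mu$ on $\{0,1\}^{2m}$ with $v(p)\le2r$ and a submodular $f\ge0$ such that
$$c_\mu(f)\ge r^2/256,\qquad0<s_p(f)\le8\beta r.$$

*Proof.* Define $f$ from $h$ by (2). It is nonnegative and submodular by Lemma 4.3. Let $\mu$ be the distribution of $S\cup(B\setminus T)$ when $(S,T)$ is drawn from $\frac12(\mu_0+\mu_1)$. It is $t$-wise independent, with bias $q$ on $A$ and $1-q$ on $B$. Thus $v(p)\le2r$.

*Completeness.* Consider a codeword with $|X_\ell|,|Y_\ell|\ge r/2$. We bound each expression in the minimum defining $h(X_\ell,Y_\ell)$.

- Both caps are at least $r^2/2$.
- A witness with $|S'\cap X_\ell|\le r/4$ or $|T'\cap Y_\ell|\le r/4$ pays a penalty of at least $r^2/4$, and its $h_0$ term is nonnegative.
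- Any other witness has $h_0(S',T')\ge\Pi(S',T')\ge(r/4-d)^2\ge r^2/64$.

So $h(X_\ell,Y_\ell)\ge r^2/64$. By Property 3, these codewords have total probability at least $1/4$. Hence $c_\mu(f)\ge r^2/256$.

*Soundness at the biases $p$.* Write $u=|S|+|T|$. We claim that every input satisfies
$$h(S,T)\le\Pi(S,T)+\beta u+\frac\beta r u^2.$$
If $|S|,|T|\le2K$, use $(S,T)$ as its own witness and apply (11). Otherwise $u>2K$, and the witness $(\emptyset,\emptyset)$ costs $ru\le ru^2/(2K)=\beta u^2/(2r)$.

Under $\nu$ we have $\mathbb Eu=2r$ and $\mathbb Eu^2\le5r^2$. By Property 2,
$$s_p(f)=\mathbb E_\nu h\le1+2\beta r+5\beta r\le8\beta r.$$
Finally, $s_p(f)>0$ because $\nu$ has full support and $h$ is not identically zero. $\square$

In the language of [3], the function $64f/r^2$ is a submodular upper bound on the indicator of a code that carries at least a quarter of $\mu$. Its expectation on independent bits with the same biases is $O(\beta/r)$.

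## 5 Concrete Bounds

Proposition 4.4 gives

$$\frac{c_\mu(f)}{s_p(f)}\ge\frac r{2048\,\beta}=\Omega\!\left(\frac r{tL^2}\right). \tag{12}$$

A constant $L$ gives the best dependence on the variance. A logarithmic $L$ uses fewer variables.

*Proof of Theorem 1.1.* A positive constant function on independent bits has ratio $1$, and the total variance of those bits can be arbitrarily small. This handles every range in which the claimed lower bound is $O(1)$.

(a) We may assume $v\ge400t$. Take $L=2$, $r=\lfloor v/2\rfloor$ and $m=r^6$. Then $\beta=96t$, condition (9) holds, and $v(p)\le2r\le v$. By (12), the ratio is $\Omega(v/t)$.

(b) We may assume $k\ge6$. Take
$$m=\lfloor k/2\rfloor,\qquad L=\lceil\log_2m\rceil,\qquad r=\big\lfloor(6tL^2m)^{1/3}\big\rfloor.$$
Then $m^{1-1/L}\ge m/2\ge2r^3/\beta$. If $r<2\beta$, then $m=O(t^2L^4)$ and the claimed bound is $O(1)$. Otherwise (9) holds, and (12) gives the ratio
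$$\Omega\!\left(\Big(\frac m{t^2L^4}\Big)^{1/3}\right)=\Omega\!\left(\frac{(k/t^2)^{1/3}}{(\log k)^{4/3}}\right).$$
If $k$ is odd, add an independent bit on which $f$ does not depend. $\square$

The dependence on $v$ and $t$ is thus determined up to an absolute constant. The dependence on $k$ alone is not: for each fixed $t$, the exponent lies between $1/3$ and $1/2$. The proofs in Section 3.1 use only that $h$ is nonnegative and submodular in each argument separately. It is open whether the full inequality (3) gives a better exponent.
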